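# EXACT WORST-CASE RATES AND OPTIMAL PROXIMAL WEIGHTS FOR ALADIN ON SELF-CONCORDANT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** ALADIN differs from sequential quadratic programming (SQP) in that every agent solves a proximal nonlinear program between two coupled quadratic programs. This paper asks how much these local programs gain in the worst case, and which proximal weight gains the most. The setting is a separable objective under affine equality constraints, with exact Hessians and no slack in the coupled program. The objective is assumed to be self-concordant, possibly after adding a separable quadratic form that is concave along the constraints. If the weight is matched to the Hessian, the exact worst-case Newton decrement after a full step from decrement $\eta\le1$ is $\eta^2(\eta+\sqrt{1+\eta^2})/(1+\sqrt{1+\eta^2})$. Hence full steps converge whenever $\eta<1$, which is the whole range in which the decrement certifies that a solution exists. The symmetrized Bregman distance to a solution satisfies $D^+\le D^2/4$ at every point, and no choice of weights has a better worst case. An implicit weight achieves the decrement bound $1-\sqrt{1-\eta^2}$, which is optimal among all updates based on an agent's own data.

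## 1. Introduction

Consider $N$ agents that jointly solve

$$\min_x\ f(x)=\sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\qquad Ax=\sum_{i=1}^N A_ix_i=b . \tag{1.1}$$

The method ALADIN of Houska, Frasch, and Diehl [6] alternates between a coupled quadratic program (QP) and decoupled nonlinear programs (NLPs). The QP needs communication, whereas the NLPs do not. Each NLP contains a proximal term whose weight is left to the user. An infinite weight gives SQP, and a zero weight gives a Newton-type dual decomposition method.

It is therefore natural to ask whether some weight in between is provably better than both extremes. The local analysis in [6] does not decide this, since it multiplies the SQP estimate by Lipschitz constants of the NLP solution map. The advantage over SQP is demonstrated there by an experiment. Later work establishes global convergence for convex problems [2, 7].

The benchmark for this question is the theory of Newton's method on self-concordant functions [10, 11], where progress is measured by the Newton decrement $\eta$. The classical estimate for a full step is $\eta^+\le\eta^2/(1-\eta)^2$. Performance estimation is applied to Newton steps in [1], and the constants of path-following schemes are improved in [3]. The exact worst case for the decrement was determined by Hildebrand [5]. Already in one variable it equals $4-\eta^2-4\sqrt{1-\eta^2}$, which exceeds $\eta$ for $0.73\le\eta<1$. Damping cannot bring the worst case below $\eta^2$.

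This paper shows that the decoupled NLPs do bring it below $\eta^2$, and determines by how much. All comparisons are per coupled QP, with all subproblems solved exactly. Local inequality constraints are covered only if they are included in the $f_i$ as barriers. The active set variant of ALADIN is not analyzed.

**Outline of the Paper and Contributions**

Section 2 reviews ALADIN. Section 3 states the self-concordance assumption and the matched weights, and Section 4 relates them to existing methods. Section 5 proves two estimates for self-concordant functions, one of which characterizes this class without third derivatives. The main results follow in the next three sections.

- Section 6 proves $D^+\le D^2/4$ with no restriction on the distance to the solution. It also gives a globally convergent step size that needs no line search.
- Section 7 determines the exact worst-case decrement after any number of full steps, for any initial decrement $\eta\le1$.
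- Section 8 proves that no weights improve on $D^2/4$ and finds the best local update for the decrement. For varying Hessian approximations, it shows that the error factor that ALADIN can tolerate is exactly $3+2\sqrt2$.

Section 9 concludes the paper.

**Notation**

Vectors without an agent index are stacked, and $H,M,S$ are block diagonal with blocks $H_i,M_i,S_i$. The matrix $A$ has full row rank, and the case without constraints is allowed. For $M\succ0$ we write $\|h\|_M^2=h^{\mathsf T}Mh$. Given a function $F$, the norm $\|h\|_y$ uses $M=\nabla^2F(y)$, and $\|\cdot\|_y^*$ is its dual. The length of a curve $z$ is $\int\|\dot z\|_z$.

A function $F$ on an open convex set $Q$ is called self-concordant if it is $C^3$, has a positive definite Hessian, tends to $+\infty$ at every boundary point of $Q$, and satisfies $|F'''(y)[h,h,h]|\le2\|h\|_y^3$. Separable sums of such functions are self-concordant, and [10, Lemma 4.1.2]

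$$|F'''(y)[h_1,h_2,h_3]|\le2\|h_1\|_y\|h_2\|_y\|h_3\|_y . \tag{1.2}$$

Differentiating $\log h^{\mathsf T}\nabla^2F(z)h$ along a curve of length $s$ from $z_0$ to $z_1$ therefore gives

$$e^{-2s}\nabla^2F(z_0)\preceq\nabla^2F(z_1)\preceq e^{2s}\nabla^2F(z_0). \tag{1.3}$$

## 2. Review of ALADIN

Algorithm 1 is the method of [6] with full steps and without slack in the QP, that is, with $\mu=\infty$. The loop is entered at the QP, and $W_i$ stands for the matrix $\rho\Sigma_i$ of [6].

---

**Algorithm 1: Full-Step ALADIN**

**Input:** A point $y$ in the domain of $f$.

**Repeat:**

1. Set $H_i=\nabla^2f_i(y_i)$ and solve the coupled QP
$$\min_\Delta\ \tfrac12\Delta^{\mathsf T}H\Delta+\nabla f(y)^{\mathsf T}\Delta\qquad\text{s.t.}\qquad A(y+\Delta)=b . \tag{2.1}$$
Denote its multiplier by $\lambda$ and set $x=y+\Delta$.
2. Choose symmetric weights $W_i$ and let $y_i^+$ solve the decoupled NLP
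$$\min_z\ f_i(z)+\lambda^{\mathsf T}A_iz+\tfrac12(z-x_i)^{\mathsf T}W_i(z-x_i). \tag{2.2}$$
3. Set $y\leftarrow y^+$.

---

SQP replaces Step 2 by $y^+=x$. The following example shows what the choice $W_i=H_i$ does instead.

**EXAMPLE 2.1.** Let $f(z)=\gamma z-\log z$ without constraints, and let $0\le\gamma y<1$. The Newton decrement is $\eta=1-\gamma y$, and $\Delta=\eta y$. An SQP step of size $\alpha\in(0,1]$ gives

$$\eta^+=1-(1-\eta)(1+\alpha\eta)\ge\eta^2 .$$

For $W=H=y^{-2}$, stationarity in (2.2) reads $y^+/y-y/y^+=2\eta$. Thus $y^+=(\eta+\sqrt{1+\eta^2})\,y$, and the new decrement $1-\gamma y^+$ equals

$$\varphi(\eta)=\big(\sqrt{1+\eta^2}-1\big)\big(\sqrt{1+\eta^2}+\eta\big)=\eta^2\,\frac{\eta+\sqrt{1+\eta^2}}{1+\sqrt{1+\eta^2}} . \tag{2.3}$$

We have $\varphi(\eta)<\eta^2$ for $0<\eta<1$, and $\varphi(\eta)=\eta^2/2+O(\eta^3)$. For $\gamma=0$, the decrement equals $1$ everywhere and there is no minimizer. ◇

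Newton's method behaves much worse on other self-concordant functions than on this one. For ALADIN, Example 2.1 turns out to be the worst case.

## 3. ALADIN with Matched Weights

The following assumption holds throughout, unless stated otherwise.

**ASSUMPTION A.** *Symmetric matrices $S_i$ are given such that*

1. *$z^{\mathsf T}Sz\le0$ whenever $Az=0$, and*
2. *each $F_i(z)=f_i(z)+\frac12z^{\mathsf T}S_iz$ is self-concordant on the domain $Q_i$ of $f_i$.*

We write $F=\sum_iF_i$ and $Q=\prod_iQ_i$, and local norms refer to $F$. If the $f_i$ are self-concordant, one may take $S=0$. In general the $f_i$ can be non-convex, but $f$ is strictly convex on the feasible set. For instance, the problem $\min x_1x_2$ subject to $x_1=x_2$, on which ADMM diverges in [6, Example 2.1], satisfies the assumption with $N=1$ and $S=A^{\mathsf T}A$.

**REMARK 3.1.** Assumption A holds locally at every minimizer $x^*$ of a $C^3$ problem (1.1) that satisfies the second order sufficient condition. If $\nabla^2f(x^*)\succeq\sigma I\succ0$ on the kernel of $A$, take $S_i=\sigma I-\nabla^2f_i(x_i^*)$. Outside a small ball, blend $f_i$ into its second order Taylor polynomial with a smooth cutoff. Then $F_i$ is strongly convex and has bounded third derivatives. It becomes self-concordant when $f$ and $S$ are multiplied by a large constant, which does not change the full-step iterates $y$ defined below.

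The *matched weights* are

$$W_i=H_i+2S_i .$$

For $S=0$ they are the Hessians that were sent to the QP. Algorithm 2 uses these weights, together with an optional step size.

---

**Algorithm 2: ALADIN with Matched Weights**

**Input:** A point $y\in Q$ and the matrices $S_i$.

**Repeat:**

1. Set $M_i=\nabla^2F_i(y_i)$ and $H_i=M_i-S_i$. Solve (2.1) and set $x=y+\Delta$.
2. Set $\bar\eta=\max_i\|\Delta_i\|_{M_i}$. Choose $\alpha=1$ (full step) or $\alpha=1/\max\{1,\bar\eta^2\}$ (safeguarded step).
3. Let $y_i^+$ solve the decoupled NLP
$$\min_z\ f_i(z)+\lambda^{\mathsf T}A_iz+\tfrac12(z-x_i)^{\mathsf T}(H_i+2S_i)(z-x_i)+2(1-\alpha)\Delta_i^{\mathsf T}M_iz .$$
4. Set $y\leftarrow y^+$.

---

The QP has a unique solution, because $H\succeq M\succ0$ on the kernel of $A$. The *decrement* at $y$ is $\eta(y)=\|\Delta\|_y$. For $S=0$ and feasible $y$ this is the usual Newton decrement, but $y$ need not be feasible.

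The coupling enters the analysis only through the affine set

$$\Lambda=\{(x,\ Sx-A^{\mathsf T}\lambda)\ :\ Ax=b,\ \lambda\text{ arbitrary}\}.$$

A point $x^*\in Q$ solves (1.1) if and only if $(x^*,\nabla F(x^*))\in\Lambda$. By Assumption A,

$$(x-\bar x)^{\mathsf T}(p-\bar p)=(x-\bar x)^{\mathsf T}S(x-\bar x)\le0\qquad\text{for all }(x,p),(\bar x,\bar p)\in\Lambda . \tag{3.1}$$

With $p=Sx-A^{\mathsf T}\lambda$, the optimality conditions of the QP become

$$(x,p)=\big(y+\Delta,\ \nabla F(y)+M\Delta\big)\in\Lambda . \tag{3.2}$$

Up to a constant, the objectives in Step 3 add up to

$$F(z)-p^{\mathsf T}z+\tfrac12\|z-x\|_M^2+2(1-\alpha)\Delta^{\mathsf T}Mz .$$

This function is closed and strongly convex, even if $W_i$ is indefinite. Hence $y^+$ is the unique solution in $Q$ of

$$\nabla F(y^+)+My^+=\nabla F(y)+My+2\alpha M\Delta . \tag{3.3}$$

In particular, the iterates never leave the domain.

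The second measure of progress is the symmetrized Bregman distance

$$J(x,y)=(x-y)^{\mathsf T}\big(\nabla F(x)-\nabla F(y)\big).$$

If (1.1) has a solution $x^*$, we write $D(y)=J(x^*,y)=\sum_iD_i(y_i)$, where $D_i\ge0$ is the contribution of agent $i$.

The function $J(x,\cdot)$ dominates $F(\cdot)-F(x)-\nabla F(x)^{\mathsf T}(\cdot-x)$, which is closed and convex and has the unique minimizer $x$. Hence $J(x,\cdot)$ has compact sublevel sets in $Q$, and $J(x,y^k)\to0$ implies $y^k\to x$.

## 4. Similarities and Differences Compared to Splitting and Interior Point Methods

For $S=0$, a full step of Algorithm 2 is a Peaceman–Rachford step [9] in the metric $M$, so the iteration itself is not new. Houska and Jiang [7] use one matrix in both subproblems of ALADIN and prove global convergence for convex problems when this matrix is held fixed. Pereira and Goulart [13] relate splitting in the metric of a barrier Hessian to interior point Newton steps. Moving a quadratic term between the two parts of a splitting is also a known device [8]. The subject of this paper is the exact worst case when the metric changes in every iteration, and its optimality.

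Permenter [14] analyzes a geodesic update for the logarithmic barriers of symmetric cones. The use of $D$ as a measure of progress is taken from his work. For linear programs, his Theorem 3.2 gives $D^+\le\frac12\bar\eta^2D$ if $\bar\eta\le\sqrt2$, and he also proves global convergence of a damped variant. Theorem 4 below gives a smaller factor, contracts for all $\bar\eta<\sqrt3$, and applies to arbitrary self-concordant agents.

The implicit update of Theorem 8 generalizes the scaling point of Nesterov and Todd [12]. The view of this point as a projection onto the graph of the gradient, and of self-concordance as a curvature bound for that graph, is due to Hildebrand [4]. The same view underlies Lemma 1.

## 5. Two Estimates for Self-Concordant Functions

The usual bound on the linearization error of the gradient requires $\|x-y\|_y<1$. The following one holds for all pairs of points.

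**LEMMA 1.** *If $F$ is self-concordant on $Q$, then for all $x,y\in Q$*

$$\big\|\nabla F(x)-\nabla F(y)-\nabla^2F(y)(x-y)\big\|_y^*\ \le\ J(x,y). \tag{5.1}$$

*Conversely, for a $C^3$ function with positive definite Hessian, (5.1) implies $|F'''(y)[h,h,h]|\le2\|h\|_y^3$.*

*Proof.* Fix $x$ and regard

$$M=\nabla^2F(y),\quad e=x-y,\quad r=\nabla F(x)-\nabla F(y),\quad w=M^{-1}r+e,\quad v=M^{-1}r-e$$

as functions of $y$. Set $E=\|v\|_y^2$. Then $J=r^{\mathsf T}e$ and $\|w\|_y^2=E+4J$, and the claim is $\sqrt E\le J$.

The derivative of $Mv=r-Me$ in a direction $h$ is $-F'''(y)[h,e,\cdot]$. Consequently,

$$\partial_hJ=-h^{\mathsf T}Mw,\qquad \partial_hE=-2F'''(y)[h,e,v]-F'''(y)[h,v,v]=-F'''(y)[h,w,v]. \tag{5.2}$$

Now let $y$ follow the flow $\dot y=w$. Then $\dot J=-\|w\|_y^2\le-4J$. The trajectory stays in a compact sublevel set, so it exists for all times, and it converges to $x$.

By (1.2), $|\dot E|\le2\|w\|_y^2\sqrt E$. Hence $\sqrt{E+\epsilon^2}-J$ is non-decreasing along the flow for every $\epsilon>0$. Its limit is $\epsilon$, so its initial value is at most $\epsilon$. Letting $\epsilon\to0$ proves (5.1).

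For the converse, insert $x=y+th$, divide by $t^2$, and let $t\to0$. This gives $\frac12\|F'''(y)[h,h,\cdot]\|_y^*\le\|h\|_y^2$. □

In the notation of this proof, Lemma 1 says that

$$\|v\|_y\le J,\qquad\|w\|_y\le\sqrt{J^2+4J}. \tag{5.3}$$

The second estimate concerns the NLP step. It shows that the Hessian can undergo a larger change only if the step stays closer to the QP solution.

**LEMMA 2.** *Let $F$ be self-concordant, $y\in Q$, and $M=\nabla^2F(y)$. Let $\Delta$ be any vector with $\eta=\|\Delta\|_y>0$, and let $y^+$ solve (3.3) with $\alpha=1$. Set $a=\operatorname{arsinh}\eta$. Then there is an $s\in[a,\eta]$ such that*

$$e^{-2s}M\preceq\nabla^2F(y^+)\preceq e^{2s}M\qquad\text{and}\qquad\|y+\Delta-y^+\|_y\le\sqrt{1+\eta^2}-1-\frac{s-a}{\eta}.$$

*Proof.* After a linear change of variables, $M=I$. Let $d=\Delta/\eta$, and define $z(\tau)\in Q$ for $0\le\tau\le\eta$ by

$$\nabla F(z)+z=\nabla F(y)+y+2\tau d .$$

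By strong convexity and the implicit function theorem, this is a $C^1$ curve from $y$ to $y^+$. Let $\sigma(\tau)$ be its length up to time $\tau$, and set $s=\sigma(\eta)$. With $G=\nabla^2F(z)$ and $u(\tau)=y+\tau d-z(\tau)$, we have

$$\dot z=2(G+I)^{-1}d,\qquad\dot u=(G-I)(G+I)^{-1}d .$$

Since $4G+(G-I)^2=(G+I)^2$, it follows that $\dot\sigma^2+\|\dot u\|_2^2=1$, and $\dot\sigma>0$. We may therefore write

$$\dot\sigma=1/\cosh\theta,\qquad\|\dot u\|_2=\tanh\theta,\qquad\theta\ge0 .$$

By (1.3), the eigenvalues of $G$ lie in $[e^{-2\sigma},e^{2\sigma}]$. This proves the Hessian bound. It also gives $\|\dot u\|_2\le\tanh\sigma$, that is, $\theta\le\sigma$.

Using $\sigma$ as the variable of integration, we obtain

$$\eta=\int_0^s\cosh\theta\,d\sigma,\qquad\|u(\eta)\|_2\le U:=\int_0^s\sinh\theta\,d\sigma .$$

The first identity gives $s\le\eta\le\sinh s$, so $s\in[a,\eta]$. Finally, $a-\theta\ge a-\sigma\ge0$ for $\sigma\le a$, and hence

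$$\eta\cosh a-U\sinh a=\int_0^s\cosh(a-\theta)\,d\sigma\ \ge\ \int_0^a\cosh(a-\sigma)\,d\sigma+(s-a)=\sinh a+s-a .$$

Division by $\eta=\sinh a$ yields $U\le\cosh a-1-(s-a)/\eta$. □

## 6. Global Convergence Analysis

This section assumes that (1.1) has a solution $x^*$. The next lemma refines the usual nonexpansiveness estimate for a Peaceman–Rachford step. It uses no third derivatives and holds for any matrices $M_i\succ0$ in Step 1.

**LEMMA 3.** *Let $u=y+\alpha\Delta-y^+$ and $R=M(y-x^*)-\nabla F(y)+\nabla F(x^*)$. For $0<\alpha\le1$,*

$$D(y^+)\le(1-\alpha)\big(D(y)-\alpha\|\Delta\|_M^2\big)+\sum_{i=1}^N\|u_i\|_{M_i}\Big(\|R_i\|_{M_i^{-1}}-\|u_i\|_{M_i}\Big). \tag{6.1}$$

*In particular, a full step satisfies $D(y^+)\le\frac14\sum_i\|R_i\|_{M_i^{-1}}^2$.*

*Proof.* Set $e_\alpha=y+\alpha\Delta-x^*$ and $r_\alpha=\nabla F(y)+\alpha M\Delta-\nabla F(x^*)$, so that $Me_\alpha-r_\alpha=R$. By (3.3),

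$$D(y^+)=(e_\alpha-u)^{\mathsf T}(r_\alpha+Mu)=e_\alpha^{\mathsf T}r_\alpha+u^{\mathsf T}R-\|u\|_M^2 .$$

The term $e_\alpha^{\mathsf T}r_\alpha$ is quadratic in $\alpha$ with leading coefficient $\|\Delta\|_M^2$. It equals $D(y)$ at $\alpha=0$, and it is non-positive at $\alpha=1$ by (3.1) and (3.2). It is therefore at most $(1-\alpha)(D(y)-\alpha\|\Delta\|_M^2)$. The Cauchy–Schwarz inequality in each block gives (6.1), and the last claim follows from $t(c-t)\le c^2/4$. □

**THEOREM 4.** *Let Assumption A hold and let (1.1) have a solution. For every $y\in Q$, a full step of Algorithm 2 satisfies*

$$D(y^+)\le\frac14\sum_{i=1}^ND_i(y_i)^2\le\frac14D(y)^2\qquad\text{and}\qquad D(y^+)\le\Big(\sqrt{1+\bar\eta^2}-1\Big)D(y). \tag{6.2}$$

*Hence full steps converge quadratically if $D(y^0)<4$. Safeguarded steps converge from every $y^0\in Q$. After at most $\lceil D(y^0)\rceil$ of them, we have $D\le\frac12$ and all further steps are full steps.*

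*Proof.* Lemma 1, applied to $F_i$, gives $\|R_i\|_{M_i^{-1}}\le D_i(y_i)$. Together with Lemma 3, this proves the first estimate.

Lemma 2, applied to $F_i$ and the vector $\alpha\Delta_i$, gives $\|u_i\|_{M_i}\le\sqrt{1+\alpha^2\bar\eta^2}-1$. This also holds for $\Delta_i=0$, where $u_i=0$. Since $\|\Delta\|_M\ge\bar\eta$, (6.1) implies

$$D(y^+)\le(1-\alpha)\big(D(y)-\alpha\bar\eta^2\big)+\Big(\sqrt{1+\alpha^2\bar\eta^2}-1\Big)D(y).$$

For $\alpha=1$ this is the second estimate.

A safeguarded step has $\alpha\bar\eta^2\le1$, with equality if $\alpha<1$. Using $\sqrt{1+t}-1\le t/2$, we find

$$D(y^+)\le(1-\alpha)\big(D(y)-1\big)+\alpha\,\frac{D(y)}2\le\max\Big\{D(y)-1,\ \frac{D(y)}2\Big\}.$$

Thus $D\to0$, and $D\le\frac12$ after $\lceil D(y^0)\rceil$ steps.

It remains to bound the decrement. For any $(\bar x,\bar p)\in\Lambda$, set

$$e=\bar x-y,\qquad r=\bar p-\nabla F(y),\qquad w=M^{-1}r+e,\qquad v=M^{-1}r-e .$$

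By (3.1) and (3.2),

$$0\ge(\Delta-e)^{\mathsf T}(M\Delta-r)=\|\Delta-w/2\|_y^2-\|v/2\|_y^2 .$$

Therefore

$$\eta(y)\le\tfrac12\big(\|w\|_y+\|v\|_y\big). \tag{6.3}$$

Take $(\bar x,\bar p)=(x^*,\nabla F(x^*))$. If $D(y)\le\frac12$, then (5.3) gives $\bar\eta\le\eta(y)\le\frac12(\frac32+\frac12)=1$, so $\alpha=1$. □

Inequality (6.3) does not require a solution to exist, and it will be used again in this generality. The second estimate in (6.2) is a test that each agent can evaluate: a full step contracts $D$ whenever all local decrements are below $\sqrt3$, regardless of $N$ and $A$.

Theorem 4 applies to convex inequality constraints through barriers.

**COROLLARY 5.** *Let $B=\sum_iB_i$, with self-concordant $B_i$, satisfy $\|\nabla B(x)\|_x^*\le\sqrt\nu$ on $Q$. Assume that $tc^{\mathsf T}x+B(x)$ has a minimizer $x(t)$ subject to $Ax=b$ for every $t>0$. Set*

$$t_{k+1}=t_k\exp\big(0.467/\sqrt\nu\big),$$

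*and obtain $y^{k+1}$ from $y^k$ by one full step of Algorithm 2 with $S=0$ and $t=t_{k+1}$. If $J(y^0,x(t_0))\le\frac14$, then $J(y^k,x(t_k))\le\frac14$ for all $k$.*

*Proof.* The function $J$ does not depend on $t$. Let $x'$ be the derivative of $x(t)$ with respect to $\log t$. The optimality conditions give

$$\|x'\|_x^2=-tc^{\mathsf T}x'=\nabla B(x)^{\mathsf T}x'\le\sqrt\nu\,\|x'\|_x .$$

So the path from $x(t_k)$ to $x(t_{k+1})$ has length at most $0.467$. By (5.2) and (5.3), $\operatorname{arcosh}(1+J(y^k,\cdot)/2)$ increases along a curve by at most its length. Since $\operatorname{arcosh}\frac98+0.467<\operatorname{arcosh}\frac32$, we obtain $J(y^k,x(t_{k+1}))\le1$. Now apply (6.2). □

## 7. Local Convergence Analysis

This section determines the exact worst case for the decrement, which, unlike $D$, is known during the iteration. The existence of a solution is not assumed.

**THEOREM 6.** *Let Assumption A hold. If $\eta(y)\le1$, a full step of Algorithm 2 satisfies*

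$$\eta(y^+)\le\varphi\big(\eta(y)\big),$$

*with $\varphi$ from (2.3). If $\eta(y^0)<1$, then (1.1) has a solution and the full-step iterates converge to it. For each initial decrement in $(0,1]$, there is a problem for which the bound is attained in every iteration. The convergence statement is false for $\eta(y^0)=1$.*

*Proof.* If $\eta=\eta(y)=0$, then $y^+=y$, so let $\eta>0$. Normalize $M=I$, and set $u=x-y^+$ and $G=\nabla^2F(y^+)$. By (3.2) and (3.3), $p-\nabla F(y^+)=-u$.

Apply (6.3) at $y^+$, using the previous QP solution $(x,p)\in\Lambda$. Then $w=(I-G^{-1})u$ and $v=-(I+G^{-1})u$. With $a$ and $s$ from Lemma 2,

$$\eta(y^+)\le\tfrac12\big\|(G^{1/2}-G^{-1/2})u\big\|_2+\tfrac12\big\|(G^{1/2}+G^{-1/2})u\big\|_2\le(\sinh s+\cosh s)\|u\|_2=e^s\|u\|_2 .$$

Set $\xi=s-a\ge0$ and $U_0=\sqrt{1+\eta^2}-1$. Since $\eta U_0\le1$, Lemma 2 gives $\|u\|_2\le U_0-\xi/\eta\le U_0(1-\xi)$. Therefore

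$$\eta(y^+)\le e^aU_0\,e^\xi(1-\xi)\le e^aU_0=\varphi(\eta).$$

Now let $\eta_k=\eta(y^k)$ with $\eta_0<1$. Then $\eta_k\le\eta_0^{2^k}$, which is summable. Since $s\le\eta$ in Lemma 2, the Hessians $\nabla^2F(y^k)$ and their inverses are uniformly bounded. The increments of $y^k$ and $\nabla F(y^k)$ are $\Delta-u$ and $M(\Delta+u)$, where $\|u\|_M\le\|\Delta\|_M=\eta_k$. Hence both sequences converge.

By convexity, $F(y^k)\le F(y^0)+\nabla F(y^k)^{\mathsf T}(y^k-y^0)$ is bounded above, so the limit $x^*$ of $y^k$ lies in $Q$. Passing to the limit in (3.2) gives $(x^*,\nabla F(x^*))\in\Lambda$, and $x^*$ solves (1.1). The last two claims follow from Example 2.1. □

Since $\varphi$ is increasing, the exact worst-case decrement after $k$ iterations is the $k$-fold iterate of $\varphi$ at $\eta_0$. The bound holds for all numbers of agents, block sizes, and coupling matrices.

## 8. Optimality of the Weights

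This section shows that other weights cannot improve the bound $D^2/4$, and it determines how far the bound $\varphi$ can be improved. Weights are called *admissible* if the NLPs (2.2) have unique solutions.

Theorems 7 and 9 rest on one observation. If $f_i$ is quadratic and $H_i$ is its Hessian, then the QP gives $\nabla f_i(x_i)+A_i^{\mathsf T}\lambda=0$. Hence $y_i^+=x_i$ for every admissible weight.

**THEOREM 7.** *For every $\delta>0$ there are a problem with two self-concordant scalar agents and a point $y$ with $D(y)=\delta$ such that Algorithm 1 gives $D(y^+)\ge\delta^2/4$ for all admissible weights. This includes weights chosen with knowledge of the solution.*

*Proof.* Choose $a>1$ with $(a-1)^2/a=\delta$, and consider

$$f_1(z)=z-\log z,\qquad f_2(z)=\frac{(z-1)^2}{2a^2},\qquad x_1=x_2,\qquad y=(a,1).$$

The solution is $x^*=(1,1)$, and $D(y)=\delta$. The QP gives $x_1=x_2=1-(a-1)^2/2$. The second agent is quadratic, so $y_2^+=x_2$ and

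$$D(y^+)\ge D_2(y_2^+)=\frac{(a-1)^4}{4a^2}=\frac{\delta^2}4 .\qquad\square$$

For the decrement, consider arbitrary *local updates*. These replace (2.2) by any rule that determines $y_i^+\in Q_i$ from $f_i$, $S_i$, $A_i$, $b$, $y_i$, $x_i$, and $\lambda$.

**THEOREM 8.** *Let $0<\eta<1$, and consider all problems satisfying Assumption A and all points with $\eta(y)=\eta$. The smallest worst-case value of $\eta(y^+)$ that a local update can achieve is*

$$1-\sqrt{1-\eta^2}.$$

*It is achieved by*

$$y_i^+\in\operatorname*{argmin}_{z\in Q_i}\ \psi_i(z),\qquad\psi_i(z)=(z-x_i)^{\mathsf T}\big(\nabla F_i(z)-p_i\big),\qquad p_i=S_ix_i-A_i^{\mathsf T}\lambda . \tag{8.1}$$

*This point solves (2.2) with the implicit weight $W_i=\nabla^2f_i(y_i^+)+2S_i$.*

*Proof.* The proof is divided into an upper and a lower bound.

*Part 1.* Let $\psi=\sum_i\psi_i$. For $z\in Q$, write $J(z,y)=2\cosh\beta-2$ with $\beta\ge0$, and let $w$ be as in the proof of Lemma 1, with $z$ in place of $x$. By (3.2) and (5.3),

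$$\psi(z)=J(z,y)-\Delta^{\mathsf T}Mw+\eta^2\ \ge\ 2(\cosh\beta-\eta\sinh\beta)-2+\eta^2 .$$

The right-hand side tends to infinity with $\beta$. Since $J(\cdot,y)$ has compact sublevel sets, $\psi$ has a minimizer $y^+$. Moreover, $\cosh\beta-\eta\sinh\beta\ge\sqrt{1-\eta^2}$, so

$$\psi(y^+)\ge-\big(1-\sqrt{1-\eta^2}\big)^2 .$$

With $G=\nabla^2F(y^+)$ and $u=x-y^+$, stationarity of $\psi$ reads $p-\nabla F(y^+)=-Gu$. This is the optimality condition of the strongly convex problems (2.2) with weights $G_i+S_i$. It also gives $\psi(y^+)=-\|u\|_G^2$.

Apply (6.3) at $y^+$ with the pair $(x,p)$. Now $w=0$ and $v=-2u$, so

$$\eta(y^+)\le\|u\|_G\le1-\sqrt{1-\eta^2}.$$

*Part 2.* For $q>0$ and $S=0$, consider

$$f_1(z)=(1-\eta)z-\log z,\qquad f_2(z)=\tfrac q2(z-1-\eta)^2,\qquad x_1=x_2,\qquad y=(1,1+\eta).$$

For every $q$, the QP gives $\Delta=(\eta,0)$ and $\lambda=0$, so $\eta(y)=\eta$. A local update thus chooses $z=y_1^+$ independently of $q$. The quadratic model of $f_2$ is exact, so the next QP gives, whatever $y_2^+$ is,

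$$\Delta_1^+=-\frac{1-\eta-1/z+q(z-1-\eta)}{1/z^2+q}.$$

We have $\eta(y^+)\ge|\Delta_1^+|/z$. Letting $q\to0$ and $q\to\infty$ shows that

$$\sup_{q>0}\ \eta(y^+)\ \ge\ \max\Big\{\,|1-(1-\eta)z|,\ \Big|1-\frac{1+\eta}z\Big|\,\Big\}. \tag{8.2}$$

The positive numbers $(1-\eta)z$ and $(1+\eta)/z$ have product $1-\eta^2$. One of them is therefore at most $\sqrt{1-\eta^2}$. □

**REMARK 8.1.** Both $\varphi(\eta)$ and the optimal bound equal $\eta^2/2+O(\eta^3)$, so the explicit matched weight is optimal to leading order. No other multiple $W_i=cH_i$ with $c\ge0$ has this property. In Part 2, such a weight gives $z=1+\eta+\eta^2/(1+c)+O(\eta^3)$, and the right-hand side of (8.2) becomes

$$\frac{\max\{c,1\}}{1+c}\,\eta^2+O(\eta^3).$$

The constant is $\frac12$ only for $c=1$. It is $1$ at both extremes, dual decomposition and SQP.

The following table compares the worst-case decrements after one coupled QP, rounded to three digits.

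| $\eta$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| SQP, full step, one variable [5] | 0.065 | 0.286 | 0.792 | 1.446 |
| SQP, any damping (lower bound $\eta^2$) | 0.063 | 0.250 | 0.563 | 0.810 |
| ALADIN, matched weights | 0.039 | 0.191 | 0.500 | 0.775 |
| Best local update (8.1) | 0.032 | 0.134 | 0.339 | 0.564 |

The guaranteed progress of the path-following scheme in [5] is the maximum of $\eta-\eta^+$, which is about $0.230$ for optimally damped Newton steps. This maximum is about $0.311$ for the matched weights and equals $\sqrt2-1$ for (8.1).

Finally, matched weights are also optimal when the Hessians are inexact and change arbitrarily between iterations.

**THEOREM 9.** *Let Assumption A hold, except that the $F_i$ need only be $C^2$ and no bound on third derivatives is required. Let (1.1) have a solution $x^*$, and let $\kappa\ge1$. Suppose that every iteration of Algorithm 2 uses a full step and arbitrary matrices $M_i\succ0$ such that*

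$$\kappa^{-1}M_i\preceq\nabla^2F_i(z)\preceq\kappa M_i\qquad\text{for all $z$ on the segment from $y_i$ to $x_i^*$.}$$

*Then*

$$D(y^+)\le\frac{(\kappa-1)^2}{4\kappa}\,D(y).$$

*Hence the iterates converge linearly if $\kappa<3+2\sqrt2$. With Hessian approximations of this quality, no admissible weights in Algorithm 1 guarantee a better rate, and none guarantee convergence if $\kappa\ge3+2\sqrt2$.*

*Proof.* Let $e_i=y_i-x_i^*$, and let $G_i$ be the mean of $\nabla^2F_i$ over the segment. Then $R_i=(M_i-G_i)e_i$ and $D_i=e_i^{\mathsf T}G_ie_i$. Each eigenvalue $g$ of $M_i^{-1/2}G_iM_i^{-1/2}$ lies in $[1/\kappa,\kappa]$, and so $(1-g)^2\le g(\kappa-1)^2/\kappa$. Thus $\|R_i\|_{M_i^{-1}}^2\le D_i(\kappa-1)^2/\kappa$, and Lemma 3 proves the estimate.

For the lower bound, let $S=0$, $f_1(z)=z^2/2$, and $f_2(z)=\kappa z^2/2$, with the constraint $x_1=x_2$. Start at $y=(1,0)$ and alternate between two choices of the Hessian approximations.

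- For $H_1=H_2=\kappa$, the model of the second agent is exact. Hence $y_2^+=x_2=(\kappa-1)y_1/(2\kappa)$.
- For $H_1=H_2=1$, the model of the first agent is exact. Hence $y_1^+=x_1=(1-\kappa)y_2/2$.

Whatever the weights are, each pair of iterations multiplies $y_1$ by $-(\kappa-1)^2/(4\kappa)$. Since $D(y)\ge y_1^2$, with equality at the start, both claims follow. □

By comparison, full-step SQP already fails for $\kappa=2$, as $f(z)=z^2/2$ with $H=\frac12$ shows.

## 9. Conclusions

For problems that satisfy Assumption A, the decoupled NLPs give ALADIN a worst-case advantage over SQP that can be computed exactly. Matching the proximal weight to the Hessian halves the leading constant of quadratic convergence of the decrement, and no local update reduces this constant further. The same weight makes full steps converge from every point with decrement below one, and it attains the optimal bound $D^+\le D^2/4$. None of these bounds depends on the number of agents or on their coupling. Whether comparable results hold for the active set variant of ALADIN, or for a finite penalty $\mu$, remains open.
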